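# The randomly projected resistance distance on uniform Gaussian graphs is meaningless up to a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large random geometric graphs the resistance distance is close to a sum of two inverse degrees, and it has been called meaningless for this reason. Yet the exact resistances determine the graph. We find how far this verdict can be strengthened when the resistances are represented by a Gaussian random projection into $m$ dimensions. Let $n$ points be uniform, with density $p$, on a bi-Lipschitz image of the cube in $\mathbb R^N$, $N\ge3$. Use Gaussian weights of bandwidth $h=n^{-\gamma}$, $0<\gamma<1/N$. There is a sharp transition at
$$m^*=\frac{2N(2\pi)^{N/2}}{\zeta(N/2)-\zeta(N/2+1)}\;p\,nh^N\log(1/h).$$
Below $(1-\varepsilon)m^*$, no estimator labels the points asymptotically better than chance. Above $(1+\varepsilon)m^*$, an estimator based on exhaustive search clusters them with arbitrarily small distortion. It also recovers the pseudo-inverse of the Laplacian with arbitrarily small relative error in operator norm.

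## 1 Introduction

The resistance distance, or equivalently the commute distance, is meant to reveal the clusters of a similarity graph. Radl, von Luxburg and Hein (2009) showed that on large random geometric graphs it is approximately $1/\deg_i+1/\deg_j$, whichever clusters $i$ and $j$ belong to. They treated fixed similarity functions and Gaussian ones whose bandwidth decreases very slowly. Von Luxburg et al. (2010, 2014) extended the approximation to smaller bandwidths, $\varepsilon$-graphs and nearest neighbor graphs.

These theorems approximate each distance. They do not rule out a procedure that combines the small remainders of many distances. With exact values such a procedure exists, since the resistances determine the Laplacian. Useful distances have been obtained by subtracting the degree terms (von Luxburg et al., 2010) and by replacing points with regions (Bhattacharjee et al., 2023). Hoskins et al. (2018) study the reconstruction of a graph from incomplete or noisy resistances. A theorem that no method can use the resistance distance must therefore concern an approximation of it.

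The standard approximation on large graphs is the sketch of Spielman and Srivastava (2008). It maps the vertices to $\mathbb R^m$ by a random projection and preserves all resistances up to a relative error $O(\sqrt{\log n/m})$. Khoa and Chawla (2011) cluster data by running $k$-means on such a sketch, and they question whether the limit theorems are an obstacle. The strongest form of the negative verdict would be the following.

> **Property (M):** No procedure that sees only the sketch can assign the vertices to their clusters better than by guessing.

In this paper we determine when (M) holds for Gaussian projections of Gaussian similarity graphs. We assume a uniform sample from a bi-Lipschitz image of the cube in dimension $N\ge3$, and $h=n^{-\gamma}$ with $0<\gamma<1/N$. Then (M) holds below the dimension $m^*$ given in the abstract, which grows like a power of $n$. Just above $m^*$, the sample can be clustered at any fixed resolution. So the verdict extends to every algorithm, far beyond the customary $m=O(\log n)$, and it stops at a point that we identify with its constant. We also give a simple information bound for fixed positive similarity functions and arbitrary distributions.

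To our knowledge no such threshold was known for resistance distances. Sao (2026) shows, for Gaussian point clouds, that a projection can preserve distances while losing finer geometry. The closest results in method concern other planted models. Banks et al. (2018) and Even et al. (2024) locate, up to constants, the threshold for clustering Gaussian mixtures with many components. By analogy, their results suggest the order of $m^*$. Mao et al. (2024) locate the threshold for a hidden one-dimensional geometry up to a logarithm. All-or-nothing transitions were proved for sparse problems by Reeves et al. (2019) and Niles-Weed and Zadik (2020). We use the conditional second moment method of this literature, with a truncation over all vertex subsets as in Wu et al. (2023).

Two further difficulties arise here. The threshold is set by the positions of the points, whose entropy is of order $n\log n$, but the lower bound must exclude the recovery of labels, whose entropy is only of order $n$. In the other direction, the likelihood reveals only small neighborhoods, and these must be assembled into clusters in spite of errors.

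## 2 General setup, definitions and notation

**General setup.** Let $X_1,\dots,X_n$ be drawn independently from a distribution $P$ on a compact set $\mathcal X\subset\mathbb R^N$. A symmetric similarity function $k>0$ gives the weight matrix $K=(k(X_i,X_j))_{i,j\le n}$. Its row sums $\deg_i$ form the diagonal matrix $D$. The Laplacian is $L=D-K$, and the resistance distance is $r_{ij}=(e_i-e_j)^TL^+(e_i-e_j)$. Put
$$S=D^{-1/2}KD^{-1/2},\quad v=\frac{D^{1/2}\mathbf 1}{|D^{1/2}\mathbf 1|},\quad S_0=S-vv^T,\quad A=\sum_{t\ge1}S_0^t,\quad J=I-\tfrac1n\mathbf 1\mathbf 1^T .$$
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The $i$-th row of a matrix $Y$ is $Y_i$.

**The sketch.** Write $L=\nabla^T\nabla$, where $\nabla$ is the weighted incidence matrix. The *sketch of dimension $m$* is $Z=L^+\nabla^TG\in\mathbb R^{n\times m}$, where $G$ has independent standard normal entries. Given the sample, the columns of $Z$ are independent with law $\mathcal N(0,L^+)$. Hence $|Z_i-Z_j|^2/m$ has the law of $r_{ij}\chi^2_m/m$. An *estimator* is a possibly randomized function of $Z$. It may depend on $P$ and $k$.

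**Proposition 2.1 (Structure of the sketch).**

*(i) $L^+=JD^{-1/2}(I+A)D^{-1/2}J$.*

*(ii) If $K$ is positive semidefinite, so is $A$, and we may write $Z=JD^{-1/2}(\xi+\Phi)$. Here $\xi$ has independent standard normal entries, and $\Phi$ is independent of $\xi$ with independent $\mathcal N(0,A)$ columns.*

*(iii) Let $f(\theta)=\frac12(\theta-\log(1+\theta))$. The Kullback–Leibler divergence of $\mathcal N(0,I+A)$ from $\mathcal N(0,I)$ is $\operatorname{tr}f(A)$, and $f(A)=\frac12\sum_{t\ge1}(1-1/t)S_0^t$.*

*Proof.* We have $I+A=(I-S_0)^{-1}$, so $(I-S)(I+A)=I-vv^T$. Multiplying the right side of (i) by $L$ therefore gives $J$, which proves (i). Part (ii) follows from (i). Part (iii) is the formula for Gaussian divergences together with the power series of $f(\lambda/(1-\lambda))$. ∎

**Standard tools.** For positive semidefinite $B,B'$ with ordered eigenvalues $\lambda_j$ we use
$$\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_1,\qquad \sum_j|\lambda_j(B)-\lambda_j(B')|\le\|B-B'\|_1. \tag{1}$$
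The first inequality is due to Powers and Størmer (1970), and the second is Lidskii's (see Bhatia, 1997). We also use $\Pr(|\chi^2_d-d|>2\sqrt{dx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000).

## 3 Information in the projected resistance distance

We begin with a similarity function that does not depend on $n$.

**Theorem 3.1 (Information bound for a fixed similarity function).** *Let $P$ be arbitrary and let $0<k_{\min}\le k\le k_{\max}$. For all $n$ and $m$, the conditional mutual information satisfies*
$$I(X_1,\dots,X_n;Z\mid D)\le\frac m2\Big(\frac{k_{\max}}{k_{\min}}\Big)^2 .$$

Once the degrees are known, each projection thus adds a bounded amount of information about the entire sample. For $m=o(n)$ the added information per vertex tends to zero.

*Proof.* Compare $Z$ with $JD^{-1/2}\xi$, whose law depends only on $D$. By Proposition 2.1 and the data processing inequality, the information is at most $m\,\mathbb E\operatorname{tr}f(A)$. For all $u$,
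$$u^TLu\ge nk_{\min}|Ju|^2\ge\frac{k_{\min}}{k_{\max}}\min_x\sum_i\deg_i(u_i-x)^2 .$$
So every eigenvalue $\lambda$ of $S_0$ has $1-\lambda\ge k_{\min}/k_{\max}$. Moreover $\sum\lambda^2\le\sum_{i,j}K_{ij}^2/(\deg_i\deg_j)\le k_{\max}/k_{\min}$. Now use $f(\lambda/(1-\lambda))\le\lambda^2/(2(1-\lambda))$. ∎

Our main result concerns the Gaussian similarity function $k_h(x,y)=(2\pi h^2)^{-N/2}\exp(-|x-y|^2/2h^2)$.

**Theorem 3.2 (Sharp threshold for the adapted Gaussian similarity function).** *Let $N\ge3$, and let $\mathcal X=\Psi([0,1]^N)\subset\mathbb R^N$ for a bi-Lipschitz map $\Psi$. Let $P$ be uniform on $\mathcal X$, with density $p$. Let $k=k_h$ with $h=n^{-\gamma}$ and $0<\gamma<1/N$. Put*
$$m^*=\frac{2N(2\pi)^{N/2}}{\zeta(N/2)-\zeta(N/2+1)}\;p\,nh^N\log(1/h),$$
*where $\zeta$ is the Riemann zeta function.*

*(i) Suppose $\limsup m/m^*<1$. Let $y$ be a bounded measurable function with $\int y\,dP=0$. Then every estimator $\hat y\in\mathbb R^n$ with $|\hat y|^2\le n$ satisfies*
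$$\frac1n\sum_i\hat y_i\,y(X_i)\longrightarrow0\quad\text{in probability.}$$

*(ii) Suppose $\liminf m/m^*>1$, and let $\varepsilon>0$. There are an integer $q$, independent of $n$, and an estimator that returns a partition of the vertices into at most $q$ groups and a matrix $\widehat{L^+}$, with the following property. For large $n$, with probability at least $1-\varepsilon$,*
$$\frac1n\sum_i|X_i-\bar X_i|^2\le\varepsilon\qquad\text{and}\qquad\|\widehat{L^+}-L^+\|\le\varepsilon\|L^+\|,$$
*where $\bar X_i$ is the mean of the sample points in the group of $i$.*

For example, let $\mathcal X$ be a symmetric dumbbell with an arbitrarily thin, fixed neck, and let $y=\pm1$ on its two halves. Below the threshold every labeling is correct on a fraction $\frac12+o(1)$ of the vertices.

The two parts describe the same task. Apply (i) to the indicators of the groups and the centered coordinate functions. It shows that below the threshold the distortion in (ii) tends to $\mathbb E|X_1-\mathbb EX_1|^2$ for every fixed $q$. This is the value obtained with a single group. Above the threshold, the estimate of $L^+$ also approximates the eigenspace used by unnormalized spectral clustering, whenever its eigenvalues are separated from the others by a gap of order $\|L^+\|$.

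The transition cannot be seen in any one distance. Lemma 3.3 below implies $r_{ij}=(1+O(1/nh^N))(1/\deg_i+1/\deg_j)$ for $i\ne j$. Near $m^*$ the relative noise of a sketched distance is of order $(nh^N\log n)^{-1/2}$, which is much larger than this remainder.

**Conventions for the proof.** After a dilation we may assume that $p=1$ and that $h$ is a constant multiple of $n^{-\gamma}$. Put
$$\kappa=nh^N,\qquad\Lambda=N\log\frac1h,\qquad\omega=\sqrt{\frac{\log n}\kappa},\qquad c_N=\frac12\sum_{t\ge1}\Big(1-\frac1t\Big)(2\pi t)^{-N/2}.$$
Then $m^*\sim\kappa\Lambda/c_N$. The threshold balances the information $mc_N/\kappa$ that the sketch carries per vertex against the entropy $\Lambda$ of a position at resolution $h$.

Columns can be discarded, so we work with $m\sim\beta m^*$ for a constant $\beta>0$. Fix $\delta>0$, sufficiently small in terms of $N$ and $\gamma$, and let $T=\lceil h^{-\delta}\rceil$. Positive constants $c,C$ may change from line to line, and only constants $c$ in exponents may depend on $\delta$. *Negligible* means smaller than every power of $1/n$. Let $g_t$ be the density of $\mathcal N(0,th^2I)$, so that $k_h(x,y)=g_1(x-y)$.

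Tile $\mathbb R^N$ by cubes of side $h^{1+\delta}$, called *cells*. Call $i$ *inner* if $X_i$ has distance at least $\sqrt h$ from $\partial\mathcal X$. By Bernstein's inequality and a union bound, the sample is *typical* in the following sense with probability tending to one.

- Each cell contains at most $\nu:=2nh^{N(1+\delta)}$ points. At most $Cn\sqrt h$ vertices are not inner.
- For each integer $j\le3/h$, divide $[0,1]^N$ into $j^N$ equal cubes. The image of each under $\Psi$ contains between $cnj^{-N}$ and $Cnj^{-N}$ points.
- For all vertices $i,j$ and all $t\le T$,
$$\Big|\frac{\deg_i}n-\int_{\mathcal X}g_1(X_i-x)\,dx\Big|\le C\omega,$$
$$\Big|\frac1n\sum_lg_1(X_i-X_l)g_t(X_l-X_j)-\int_{\mathcal X}g_1(X_i-x)g_t(x-X_j)\,dx\Big|\le C\omega h^{-N}.$$

In a typical sample a ball of radius $r\ge h$ contains at most $Cnr^N$ points, and
$$cn\le\deg_i\le Cn,\qquad\sum_jK_{ij}|X_i-X_j|^2\le Cnh^2,\qquad\sum_jg_t(X_i-X_j)\le Cn. \tag{2}$$
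The next three lemmas hold uniformly over typical samples, for large $n$.

**Lemma 3.3 (The random walk).** *For $h\le r\le1$, let $\Pi_r$ be the orthogonal projection onto the vectors that are constant on the image of each of the $\lceil1/r\rceil^N$ subcubes.*

*(a) $|u-\Pi_ru|^2\le Cr^2\,u^TLu/(nh^2)$ for all $u\in\mathbb R^n$.*

*(b) $\|S_0\|\le1-ch^2$, and $|(S_0^t)_{ij}|\le C/(\kappa t^{N/2})$ for all $i,j$ and $t\ge1$.*

*(c) $|(S^t)_{ij}-g_t(X_i-X_j)/n|\le Ct\omega/\kappa$ for all $i$, all inner $j$ and $1\le t\le T$.*

*Proof.* (a) Divide the subcubes into equal pieces of side between $h/3$ and $h$. The image of a piece contains of order $\kappa$ points. Weights within a piece and between adjacent pieces are at least $ch^{-N}$. Write $\bar u_b$ for the mean of $u$ on piece $b$, and $b(i)$ for the piece of $i$. Then
$$u^TLu\ge cn\Big(\sum_i(u_i-\bar u_{b(i)})^2+\kappa\sum_{b\sim b'}(\bar u_b-\bar u_{b'})^2\Big).$$
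The pieces of one subcube form a grid graph with spectral gap at least $c(h/r)^2$. This gives (a).

(b) The first claim follows from (a) with $r=1$ and (2). For the second we use the argument of Nash (1958). The sequence $z(t)=(S^t)_{ii}$ is nonincreasing, and $z(1)\le C/\kappa$. The vector $u=D^{-1/2}S^te_i$ is nonnegative with sum at most $C/\sqrt n$, so $|\Pi_ru|^2\le C/(n^2r^N)$. Also $|u|^2\ge cz(2t)/n$. Since $\lambda^t(1-\lambda)\le1/t$ on $[0,1]$, we have $u^TLu=z(2t)-z(2t+1)\le z(t)/t$. By (a),
$$z(2t)\le\frac{Cr^2}{h^2t}z(t)+\frac C{nr^N}.$$
Take $r=\eta h\sqrt t$ with a small constant $\eta$. Then $x(t)=\kappa t^{N/2}z(t)$ satisfies $x(2t)\le x(t)/2+C$ for $\eta^{-2}\le t\le h^{-2}$. Hence $z(t)\le C/(\kappa t^{N/2})$ for $t\le h^{-2}$. For larger $t$ the first claim gives $(S_0^t)_{ii}\le Ce^{-ch^2t}/n\le C/(\kappa t^{N/2})$. The other entries obey the same bound because $S_0^t$ is positive semidefinite.

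(c) Let $u_t$ be the vector $(g_t(X_i-X_j))_i$. If $|X_i-X_j|\le\sqrt h/2$, then $\deg_i=n(1+O(\omega))$, and the integrals above may be extended to $\mathbb R^N$ with negligible error. For the other $i$, the entries of $u_1,\dots,u_{T+1}$ are negligible. In both cases the entries of $nD^{-1}Ke_j-u_1$ and of $D^{-1}Ku_t-u_{t+1}$ are $O(\omega h^{-N})$. As $D^{-1}K$ is stochastic, the entries of $n(D^{-1}K)^te_j-u_t$ are $O(t\omega h^{-N})$. Finally, $(S^t)_{ij}=(\deg_i/\deg_j)^{1/2}((D^{-1}K)^t)_{ij}$. ∎

**An idealized model.** Let $\mathcal A$ be the set of centers of the cells that meet $\mathcal X$. Its size $M$ satisfies $M\le Ce^{(1+\delta)\Lambda}$ and $M\nu\le Cn$. An *assignment* is a map $\sigma:\{1,\dots,n\}\to\mathcal A$ that takes each value at most $\nu$ times. The true assignment $\sigma_0$ sends $i$ to the center of the cell of $X_i$. Define
$$a(x)=\frac1n\sum_{t=1}^Tg_t(x),\qquad A_\sigma=\big(a(\sigma(i)-\sigma(j))\big)_{i,j}.$$
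The function $a$ is positive definite, and it is negligible for $|x|\ge h^{1-\delta}$. Since $N\ge3$,
$$a(0)\le\frac C\kappa,\qquad a(0)-a(x)\le\frac{C|x|^2}{\kappa h^2},\qquad a(0)-a(x)\ge\frac c\kappa\ \text{ if }|x|\ge\frac h2. \tag{3}$$
Let $(\varphi_\alpha)_{\alpha\in\mathcal A}$ be a centered Gaussian field with values in $\mathbb R^m$, whose coordinates are independent with covariance $a(\alpha-\alpha')$. Let $\varphi^\sigma$ be the matrix with rows $\varphi_{\sigma(i)}$.

**Lemma 3.4 (Approximation by the idealized model).**

*(a) $\Phi$ and $\varphi$ can be coupled so that $\mathbb E\|\Phi-\varphi^{\sigma_0}\|_F^2\le n^{1-c}$.*

*(b) For every vertex set $H$, the principal submatrix of $A_{\sigma_0}$ on $H$ satisfies*
$$m\operatorname{tr}f\big((A_{\sigma_0})_{HH}\big)\le(\beta+o(1))\Lambda|H|+n^{1-c}.$$
*Moreover $m\operatorname{tr}f(A_{\sigma_0})=(\beta+o(1))\Lambda n$.*

*Proof.* We first show that $\Delta=A-A_{\sigma_0}$ satisfies
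$$\|\Delta\|_1\le h^{-N}n^{-c}. \tag{4}$$
Put $A'=(a(X_i-X_j))_{i,j}$ and $E=\sum_{t=1}^TS^t-A'$. Then
$$\Delta-E=(A'-A_{\sigma_0})+\sum_{t>T}S_0^t-Tvv^T.$$
By (3), $A'$ and $A_{\sigma_0}$ are Gram matrices of two families of $n$ vectors of squared length at most $C/\kappa$, and corresponding vectors have squared distance at most $Ch^{2\delta}/\kappa$. So $\|A'-A_{\sigma_0}\|_1\le Ch^{\delta-N}$. With Lemma 3.3(b) we get $\|\Delta-E\|_1\le Ch^{\delta/2-N}$.

The entries of $E$ are $O(T/\kappa)$, and in inner columns they are $O(T^2\omega/\kappa)$. The absolute column sums are $O(T)$ by (2). Therefore
$$|\operatorname{tr}E|+\|E\|_F^2\le CT^3h^{-N}(\omega+\sqrt h).$$
Since $A$ is positive semidefinite and $A_{\sigma_0}$ has rank at most $M$, the projection $\Pi$ onto the negative eigenspaces of $\Delta$ has rank at most $M$. Thus
$$\|\Delta\|_1=\operatorname{tr}\Delta-2\operatorname{tr}\Pi\Delta\le3\|\Delta-E\|_1+|\operatorname{tr}E|+2\sqrt M\|E\|_F .$$
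This proves (4) for small $\delta$.

For (a), generate $\Phi$ and $\varphi^{\sigma_0}$ by applying $A^{1/2}$ and $A_{\sigma_0}^{1/2}$ to the same standard normal matrix. Then use (1), (4) and $mh^{-N}\le Cn\Lambda$.

For (b), note that $f$ is Lipschitz on $[0,\infty)$. By (1) and (4) we may replace $A_{\sigma_0}$ by $A$. Since $f$ is convex, Jensen's inequality in an eigenbasis of $A_{HH}$ gives $\operatorname{tr}f(A_{HH})\le\sum_{i\in H}f(A)_{ii}$, with equality for the full vertex set. By Proposition 2.1(iii) and Lemma 3.3, $f(A)_{ii}\le C/\kappa$ for all $i$, and $f(A)_{ii}=(c_N+O(n^{-c}))/\kappa$ for inner $i$. ∎

**Likelihood ratios and overlaps.** Call $\varphi$ *regular* if
$$|\langle\varphi_\alpha,\varphi_{\alpha'}\rangle-ma(\alpha-\alpha')|\le\kappa^{-1/3}\quad\text{for all }\alpha,\alpha'.$$
The $\chi^2$ bound shows that the left side is uniformly $O(\kappa^{-1/2}\log n)$ with probability tending to one. So $\varphi$ is regular with probability tending to one, and then $|\varphi_\alpha|^2\le C\Lambda$.

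Let $\Pr_\sigma$ be the law of $(\varphi,Y)$ with $Y=\xi+\varphi^\sigma$, and let $Q$ be the law of $\xi$. The likelihood ratio of the rows in a set $H$ is
$$\ell_{\sigma,H}(Y)=\mathbb E_\varphi\exp\sum_{i\in H}\Big(\langle Y_i,\varphi_{\sigma(i)}\rangle-\tfrac12|\varphi_{\sigma(i)}|^2\Big).$$
Let $\ell_\sigma$ be the same expression for the full vertex set, with the indicator that $\varphi$ is regular inside the expectation. Then $\Pr_\sigma(\varphi\text{ regular},\,Y\in\mathcal B)=\mathbb E_Q[\ell_\sigma1_{\mathcal B}]$ for every measurable $\mathcal B$. Define
$$\mathcal G_\sigma=\big\{Y:\ \log\ell_{\sigma,H}(Y)\le(\beta+\delta)\Lambda|H|+n/\sqrt\Lambda\ \text{ for all }H\big\}.$$

Let $\tau=\nu e^{-3\delta\Lambda}$, which is at least $n^c$. Given two assignments $\sigma,\sigma'$, call a pair of cells *heavy* if it equals $(\sigma(i),\sigma'(i))$ for at least $\tau$ vertices $i$. Let $H(\sigma,\sigma')$ be the set of vertices whose pair is heavy. There are at most $n/\tau$ heavy pairs, so the set of heavy pairs has $e^{o(n)}$ possible values. Each cell is the first entry of at most $e^{3\delta\Lambda}$ heavy pairs. Consequently, for fixed $\sigma$,
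$$\#\{\sigma':|H(\sigma,\sigma')|=u\}\le e^{o(n)}2^ne^{3\delta\Lambda u}M^{n-u}\le e^{\Lambda(n-u)+4\delta\Lambda n}. \tag{5}$$

**Lemma 3.5 (Truncated second moment).**

*(a) $\Pr_{\sigma_0}(\varphi\text{ regular},\,Y\notin\mathcal G_{\sigma_0})\le e^{-cn/\sqrt\Lambda}$.*

*(b) $\log\ell_{\sigma_0}(Y)\ge(\beta-\delta)\Lambda n$ with $\Pr_{\sigma_0}$-probability tending to one.*

*(c) Uniformly over assignments $\sigma,\sigma'$,*
$$\mathbb E_Q[\ell_\sigma1_{\mathcal G_\sigma}\ell_{\sigma'}]\le\exp\big((\beta+\delta)\Lambda|H(\sigma,\sigma')|+o(n)\big).$$

*Proof.* (a) Fix $H$. Let $\theta_j$ be the eigenvalues of $(A_{\sigma_0})_{HH}$, each repeated $m$ times, and put $b_j=\theta_j/(1+\theta_j)$. In an eigenbasis, the rows of $Y$ in $H$ have coordinates $\sqrt{\theta_j}x_j+z_j$, with independent standard normal $x_j,z_j$. Put $V=\sum\theta_jx_j^2=\sum_{i\in H}|\varphi_{\sigma_0(i)}|^2$. The formula for Gaussian densities gives
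$$\log\ell_{\sigma_0,H}=\tfrac12V-\tfrac12\sum\log(1+\theta_j)+U,\qquad U=\sum b_j\Big(\tfrac12z_j^2-\tfrac12x_j^2+\sqrt{\theta_j}x_jz_j\Big).$$
We have $\sum\theta_j=ma(0)|H|\le C\Lambda|H|$. For regular $\varphi$ we have $V=\sum\theta_j+O(n^{1-c})$, and so
$$\log\ell_{\sigma_0,H}=m\operatorname{tr}f\big((A_{\sigma_0})_{HH}\big)+U+O(n^{1-c}). \tag{6}$$
Let $0<s\le\frac12$. Integrating first over the $z_j$ and then over the $x_j$ yields
$$\mathbb E\,e^{sU-s^2V}\le\prod(1-sb_j)^{-1/2}(1+sb_j)^{-1/2}\le\exp\Big(s^2\sum\theta_j\Big).$$
Outside an event of probability $\exp(-s^2\Lambda|H|-sn/(2\sqrt\Lambda))$, we therefore have
$$U\le s\Big(V+\sum\theta_j+\Lambda|H|\Big)+\frac n{2\sqrt\Lambda}.$$
Let $s$ be a small multiple of $\delta$. Then (6) and Lemma 3.4(b) give the inequality required in $\mathcal G_{\sigma_0}$. The exceptional probabilities, summed over $H$, amount to $(1+e^{-s^2\Lambda})^ne^{-sn/(2\sqrt\Lambda)}$. This proves (a).

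(b) Let $H$ be the full vertex set. Then $U$ has mean zero and variance $O(n\Lambda)$. By (6) and Lemma 3.4(b), $\log\ell_{\sigma_0,H}=(\beta+o(1))\Lambda n$ in probability. The quotient $\ell_{\sigma_0}/\ell_{\sigma_0,H}$ is the conditional probability, given $Y$, that $\varphi$ is regular. It tends to one in probability.

(c) Let $H=H(\sigma,\sigma')$, and let $\varphi,\varphi'$ be regular. Let $n_{\alpha\alpha'}<\tau$ be the number of $i\notin H$ with $(\sigma(i),\sigma'(i))=(\alpha,\alpha')$. At most $Ce^{2\delta\Lambda}$ cell centers lie within distance $h^{1-\delta}$ of a given one. For centers further apart, the inner product of the values of $\varphi'$ is at most $2\kappa^{-1/3}$. So for each $\alpha$,
$$\Big|\sum_{\alpha'}n_{\alpha\alpha'}\varphi'_{\alpha'}\Big|^2\le C\nu\tau e^{2\delta\Lambda}\Lambda+2\nu^2\kappa^{-1/3}\le\nu^2n^{-c}.$$
It follows that
$$\sum_{i\notin H}\langle\varphi_{\sigma(i)},\varphi'_{\sigma'(i)}\rangle\le CM\sqrt\Lambda\,\nu n^{-c}=o(n). \tag{7}$$
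Bound $1_{\mathcal G_\sigma}$ by the indicator $\psi$ of its defining inequality for this one set $H$. The function $\psi$ depends only on the rows in $H$. Write $\ell_\sigma\ell_{\sigma'}$ as an expectation over independent $\varphi,\varphi'$, and integrate out the other rows. This produces the exponential of the left side of (7). After using (7), drop the regularity indicators. The result is
$$\mathbb E_Q[\ell_\sigma1_{\mathcal G_\sigma}\ell_{\sigma'}]\le e^{o(n)}\,\mathbb E_Q[\psi\,\ell_{\sigma,H}\,\ell_{\sigma',H}].$$
Now use the bound on $\ell_{\sigma,H}$ imposed by $\psi$, and $\mathbb E_Q\ell_{\sigma',H}=1$. ∎

**Proof of Theorem 3.2(i).** We may assume that $|y|\le1$ and $\beta+5\delta<1$. We also write $y$ for the vector $(y(X_i))_i$. The plan is to reveal the unlabeled graph and the approximate degrees, and to show that even this does not help.

*Step 1: degree bins.* Let $w=1/(\sqrt\kappa\log n)$, and let $\vartheta$ be uniform on $[0,1]$ and independent of the sample. Sort the inner vertices into bins by the value of $\lfloor\deg_i/(nw)+\vartheta\rfloor$. Given the sample, two inner vertices $i,j$ share a bin with probability $(1-|\deg_i-\deg_j|/(nw))_+$.

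Condition only on $X_i$ and $X_j$, assumed inner and more than $\sqrt h$ apart. Up to negligible errors, the two degrees are sums over disjoint balls of radius $\sqrt h/2$ inside $\mathcal X$. Because $P$ is uniform, the joint law of these sums does not depend on $(X_i,X_j)$. So the probability of sharing a bin is constant up to a negligible error. The integral of $y$ over the inner region is $O(\sqrt h)$, and $\Pr(|X_i-X_j|\le\sqrt h)=O(h)$. Hence
$$\mathbb E\sum_{\text{bins }B}\Big(\sum_{i\in B}y_i\Big)^2=O(n^2h). \tag{8}$$

A typical sample has at most $\log^2n$ bins. Break every bin with fewer than $n/\log^4n$ members into singletons, and make each vertex that is not inner a singleton bin. The set $I_0$ of singletons has size $o(n/\Lambda)$. Let $\bar y$ be the vector obtained by averaging $y$ over each bin. By (8), $|\bar y|^2=o(n)$ in probability.

Let $\pi$ be uniform among the permutations that preserve every bin. A superscript $\pi$ means that row $i$ is replaced by row $\pi(i)$. As sets of points, the bins do not depend on the order of the sample. So $(X^\pi,Z^\pi)$ has the same law as $(X,Z)$. We may therefore fix a typical sample and bins with $|\bar y|^2=o(n)$, and consider the estimation of $y^\pi$ from $Z^\pi$.

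*Step 2: passage to the idealized model.* Let $\bar D$ replace each degree by the largest degree in its bin. The diagonal entries of $R=(\bar DD^{-1})^{1/2}$ are $1+O(w)$. We have $Z^\pi=J\bar D^{-1/2}Y$ with $Y=(R(\xi+\Phi))^\pi$. So we may regard $\hat y$ as a function of $Y$, after conditioning on its internal randomness.

Couple $\Phi$ and $\varphi$ as in Lemma 3.4(a), and let $\mathbb P$ be the joint law of $(\pi,\Phi,\varphi,Y)$. Let $\mathbb P^\circ$ be the law obtained with $Y=(\xi+\varphi^{\sigma_0})^\pi$ instead. Given $(\pi,\Phi,\varphi)$, both laws of $Y$ are Gaussian, and
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^\circ)\le\tfrac12\mathbb E\|R\Phi-\varphi^{\sigma_0}\|_F^2+Cnmw^2\le Cn/\Lambda .$$
Fix $\varepsilon>0$, and let $\mathcal E$ be the event that $\varphi$ is regular and $\langle\hat y,y^\pi\rangle\ge\varepsilon n$. We will show that
$$\mathbb P^\circ(\mathcal E)\le e^{-cn/\sqrt\Lambda}. \tag{9}$$
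Data processing then gives $\mathbb P(\mathcal E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb P^\circ(\mathcal E))\to0$. Applied to $\hat y$ and $-\hat y$, this proves (i).

*Step 3: two independent permutations.* Given $\pi$, the $\mathbb P^\circ$-law of $(\varphi,Y)$ is $\Pr_{\sigma_0\circ\pi}$. Lemma 3.5(a) is invariant under relabeling, so for (9) it suffices to bound $\mathbb E_Q\mu$, where
$$\mu(Y)=\mathbb E_\pi\big[\ell_{\sigma_0\circ\pi}\,1_{\mathcal G_{\sigma_0\circ\pi}}\,1\{\langle\hat y,y^\pi\rangle\ge\varepsilon n\}\big].$$
Fix $Y$ with $\mu(Y)>0$, and draw $\pi,\pi'$ independently with probabilities proportional to the integrand. The mean of $y^\pi$ has inner product at least $\varepsilon n$ with $\hat y$. Its squared norm, which is the mean of $\langle y^\pi,y^{\pi'}\rangle$, is thus at least $\varepsilon^2n$. Hence $\langle y^\pi,y^{\pi'}\rangle\ge\varepsilon^2n/2$ with probability at least $\varepsilon^2/2$.

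So restricting the double expectation $\mu(Y)^2$ to such pairs loses at most a factor $2/\varepsilon^2$. Apply Lemma 3.5(c) and relabel to make one permutation the identity. With $H_\pi=H(\sigma_0,\sigma_0\circ\pi)$ we obtain
$$(\mathbb E_Q\mu)^2\le\mathbb E_Q\mu^2\le e^{o(n)}\,\mathbb E_\pi\Big[1\{\langle y,y^\pi\rangle\ge\varepsilon^2n/2\}\,e^{(\beta+\delta)\Lambda|H_\pi|}\Big]. \tag{10}$$

The mean of $\langle y,y^\pi\rangle$ is $|\bar y|^2=o(n)$. Revealing $\pi(1),\pi(2),\dots$ gives a martingale with bounded increments. By Azuma's inequality, the event in (10) has probability at most $e^{-cn}$.

Now prescribe the heavy pairs and the set $H'=H_\pi\setminus I_0$. Each $\pi(i)$ with $i\in H'$ must then lie in a given set of at most $\nu e^{3\delta\Lambda}$ vertices. Since $b(b-1)\cdots(b-j+1)\ge(b/e)^j$ for $j\le b$, this has probability at most
$$\big(e\,\nu e^{3\delta\Lambda}n^{-1}\log^4n\big)^{|H'|}\le e^{-(1-3\delta)\Lambda|H'|}.$$
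Summing over the heavy pairs and over $H'$ gives
$$\mathbb E_\pi e^{(1-4\delta)\Lambda|H_\pi|}\le e^{\Lambda|I_0|+o(n)}(1+e^{-\delta\Lambda})^n=e^{o(n)}.$$
As $\beta+\delta<1-4\delta$, Hölder's inequality bounds (10) by $e^{-cn}$. This proves (9). ∎

**Proof of Theorem 3.2(ii).** Fix a typical sample and choose $1<\beta<\liminf m/m^*$. We use a first batch of $\lfloor\beta m^*\rfloor$ columns, and from now on write $m$ for this number. From the remaining columns we form further batches, each of size $m'\asymp\kappa\Lambda$. Their number depends only on $N$ and $\gamma$. Given the sample, the batches are independent.

*Step 1: a short list of assignments.* For the first batch put $Y=\xi+\varphi^{\sigma_0}$, using the coupling of Lemma 3.4(a). Let $\hat Y$ be the observable matrix with rows $\sqrt m\,Z_i/|Z_i|$. We claim that
$$\mathbb E\|\hat Y-Y\|_F^2\le Cn. \tag{11}$$
The matrix $I-D^{1/2}JD^{-1/2}$ has rank one and bounded norm. Hence $Y'=D^{1/2}Z$ satisfies
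$$\mathbb E\|Y'-\xi-\Phi\|_F^2\le Cm(1+\|A\|)\le Cmh^{-2}=o(n),$$
and so $\mathbb E\|Y'-Y\|_F^2=o(n)$. Furthermore $|\hat Y_i-Y'_i|=\big||Y'_i|-\sqrt m\big|$. Since $Y_i\sim\mathcal N(0,(1+a(0))I)$ and $ma(0)^2\to0$, we have $\mathbb E(|Y_i|-\sqrt m)^2\le C$. This proves (11).

Let $\hat\sigma$ maximize $\ell_\sigma(\hat Y)$. The gradient of $\log\ell_\sigma$ is an average of matrices $\varphi^\sigma$ with $\varphi$ regular, so its Frobenius norm is at most $C\sqrt{n\Lambda}$. By (11) and Lemma 3.5(b), $\log\ell_{\hat\sigma}(Y)\ge(\beta-2\delta)\Lambda n$ with probability tending to one.

Consider the event that $\varphi$ is regular, $Y\in\mathcal G_{\sigma_0}$, and some $\sigma$ with $|H(\sigma_0,\sigma)|=u$ reaches this value. By Markov's inequality, (5) and Lemma 3.5(c), its probability is at most
$$\exp\big(-(\beta-1)\Lambda(n-u)+7\delta\Lambda n+o(n)\big).$$
So, with probability tending to one, $\sigma_0$ belongs to the observable list
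$$\mathcal L=\{\sigma:\ n-|H(\hat\sigma,\sigma)|\le8\delta n/(\beta-1)\}.$$
By (5), $\log|\mathcal L|\le C\delta\Lambda n$.

*Step 2: groups at scale $h$.* Identify a partition with the orthogonal projection $W$ that averages over its groups. This matrix is symmetric and stochastic. Put
$$\operatorname{err}_r(W)=\frac1n\sum_{i,j}W_{ij}1\{|X_i-X_j|>r\}.$$
Call a scale $r=r_n$ *attainable* if for each $\eta>0$ some estimator returns a partition into at most $C(\eta)r^{-N}$ groups such that, for large $n$, $\operatorname{err}_r\le\eta$ with probability at least $1-\eta$. We show that $h$ is attainable with two batches.

Define $Y$ and $\hat Y$ as above for the second batch. Fix $\rho\in(0,1)$ and a grid of cubes of side $\rho h$. Let $W_\sigma$ group the vertices by the cube that contains $\sigma(i)$. Its rank is at most $C(\rho h)^{-N}$. Choose $\sigma\in\mathcal L$ to maximize the score $\|W_\sigma\hat Y\|_F^2-m'\operatorname{rank}W_\sigma$.

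With probability tending to one, uniformly over $\mathcal L$, the score equals
$$m'\operatorname{tr}(W_\sigma A_{\sigma_0})+O\big((\delta\rho^{-N})^{1/2}n\Lambda\big).$$
To see this, expand $\|W_\sigma Y\|_F^2$. The term $\|W_\sigma\varphi^{\sigma_0}\|_F^2$ gives the trace up to $o(n)$, by regularity. The term $\|W_\sigma\xi\|_F^2$ is $\chi^2$ with $m'\operatorname{rank}W_\sigma\le C\rho^{-N}n\Lambda$ degrees of freedom. Given a regular $\varphi$, the cross term is normal with variance $O(n\Lambda)$. A union bound over $\mathcal L$ controls these last two terms. By (11), replacing $Y$ with $\hat Y$ costs $o(n\Lambda)$.

By (3), the deficit
$$na(0)-\operatorname{tr}(WA_{\sigma_0})=\sum_{i,j}W_{ij}\big(a(0)-a(\sigma_0(i)-\sigma_0(j))\big)$$
is at least $cn\operatorname{err}_h(W)/\kappa$ for every $W$. For $W=W_{\sigma_0}$ it is at most $C\rho^2n/\kappa$. The chosen partition thus has $\operatorname{err}_h\le C(\rho^2+(\delta\rho^{-N})^{1/2})$. Choose first $\rho$ and then $\delta$ small.

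*Step 3: from one scale to the next.* Let $r\ge h$ be attainable, and suppose that $r/r'\to0$ and $r'\le\min(1,r\kappa^{1/(4N)})$. We show that $r'$ is attainable with one more batch.

Fix $\eta\in(0,1)$. We will choose $\eta_0\le\eta$ below. Start with a partition into at most $C_1r^{-N}$ groups with $\operatorname{err}_r\le\eta_0$. Merge all groups of fewer than $\eta_0nr^N/C_1$ vertices into one of the other groups. The resulting partition $W$ has $\operatorname{err}_r\le3\eta_0$, and its entries are at most $C'/(nr^N)$. Constants $C'$ may depend on $\eta_0$ and $C_1$.

For $t\ge0$ put $F_t=nD^{-1/2}S^tD^{-1/2}$ and $B_t=WF_tW$. These matrices are symmetric and nonnegative, with row sums between $c$ and $C$. For $t\ge1$ their entries are at most $C/(\kappa t^{N/2})+C/n$. Let $x$ be the vector of one coordinate of the sample points. Since $1-\lambda^t\le t(1-\lambda)$, the Markov type argument of Ball (1992) and (2) give
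$$\sum_{i,j}(F_t)_{ij}(x_i-x_j)^2\le\frac Cn\,x^TD^{1/2}(I-S^t)D^{1/2}x\le\frac{Ct}n\,x^TLx\le Cnth^2.$$
If the endpoints of a path through the three factors of $B_t$ are more than $d\ge4r$ apart, then an outer step exceeds $r$ or the middle step exceeds $d/2$. Therefore
$$\sum_{i,j}(B_t)_{ij}1\{|X_i-X_j|>d\}\le Cn(\eta_0+th^2/d^2). \tag{12}$$

Put $\Gamma=nWL^+W$. The entries of $JF_tJ-F_t$ are $O(1/n)$, and $JD^{-1/2}v=0$. By Proposition 2.1(i) and Lemma 3.3(b), for every integer $t_1\ge1$,
$$\Big|\Gamma_{ij}-\sum_{t<t_1}(B_t)_{ij}\Big|\le C\Big(\frac{t_1^{1-N/2}}\kappa+\frac{t_1}n\Big). \tag{13}$$
The entries of $B_t$ are also at most $C'/(nr^N)$. Taking $t_1=\lceil(r/h)^2\rceil$ gives $\Gamma_{ii}\le C'r^{2-N}/(nh^2)$. Form $\hat\Gamma=nWZZ^TW/m'$ from a new batch. With probability tending to one,
$$\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le C'\kappa^{-1/2}\frac{r^{2-N}}{nh^2}=o\Big(\frac{r'^{\,2-N}}{nh^2}\Big). \tag{14}$$

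Let $s=\rho r'$ with a new small constant $\rho$. Put $t_0=\lceil(s/h)^2\rceil$, $n_s=ns^N$ and $B=\sum_{t_0\le t<2t_0}B_t$. The entries of $B$ are at most $Ct_0/n_s$, and its row sums are at least $ct_0$. Apply (12) with $d=s/\sqrt\eta$. For all but $C\eta n$ vertices $i$, row $i$ has mass at least $ct_0/2$ within distance $d$ of $X_i$. Call these vertices *good*. A ball of radius $d$ contains at most $C\eta^{-N/2}n_s$ points. So, for a small constant $c_0$, each good row has at least $cn_s$ entries above $2\theta$, where
$$\theta=c_0\eta^{N/2}t_0/n_s.$$

Now take $t_1=bt_0$ in (13), with an integer $b\ge2$. The right side is at most $C(b^{1-N/2}+b\rho^N)t_0/n_s$. Choose $b$ large and then $\rho$ small, so that this is at most $\theta/4$. By (14), $\hat\Gamma$ then differs from $\sum_{t<t_1}B_t$ by at most $\theta/2$ in each entry.

Call $i$ and $j$ *linked* if $\hat\Gamma_{ij}\ge\theta$. Each good vertex is linked to at least $cn_s$ vertices. By (12), the number of linked pairs at distance more than $r'/2$ is at most
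$$C\eta^{-N/2}b(\eta_0+b\rho^2)\,nn_s\le\eta\,nn_s,$$
once $\rho$ and $\eta_0$ are small enough.

Draw $\lceil1/(\eta s^N)\rceil$ vertices independently and uniformly as centers. Assign each vertex to the first center linked to it, and put the unassigned vertices into one more group. A good vertex is unassigned with probability at most $e^{-c/\eta}$. Otherwise its center is uniform among the vertices linked to it. So the expected number of vertices not assigned to a center within distance $r'/2$ is at most $C\eta n$. Each contributes at most $2/n$ to $\operatorname{err}_{r'}$. Since $\eta$ is arbitrary, Markov's inequality shows that $r'$ is attainable.

*Step 4: conclusion.* Choose a fixed integer $j_0$ with $h^{-1/j_0}\le\kappa^{1/(4N)}$ for large $n$. For a constant $r\in(0,1]$, apply Step 3 along the scales $h(r/h)^{j/j_0}$, $0\le j\le j_0$. It shows that $r$ is attainable. We get a partition $W$ with a bounded number of groups and $\operatorname{err}_r(W)\le\eta$. Its distortion is
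$$\frac1{2n}\sum_{i,j}W_{ij}|X_i-X_j|^2\le r^2+C\eta .$$

It remains to estimate $L^+$. Put $\Sigma=nh^2L^+$. Lemma 3.3(a) gives $\|\Sigma\|\le C$. Testing $L$ on a coordinate vector and using (2) gives $\|\Sigma\|\ge c$. Let $u=\Sigma^{1/2}x$ with $|x|=1$, and let $r\le s\le1$. Then $u^TLu\le nh^2$, so $\bar u=\Pi_su$ satisfies $|u-\bar u|\le Cs$ and $\max_i\bar u_i^2\le C/(ns^N)$. At most $Cnr/s$ sample points lie within distance $r$ of the image of a subcube other than their own. Hence
$$|(I-W)\bar u|^2=\tfrac12\sum_{i,j}W_{ij}(\bar u_i-\bar u_j)^2\le Cs^{-N}(\eta+r/s).$$
Choose first $s$ and then $r$ and $\eta$ small. This makes $\|(I-W)\Sigma^{1/2}\|$, and with it $\|L^+-WL^+W\|/\|L^+\|$, as small as we wish. Finally put $\widehat{L^+}=WZZ^TW/m'$, using a last batch. As $W$ has bounded rank, $\|\widehat{L^+}-WL^+W\|=o(\|L^+\|)$ in probability. ∎

## 4 Numerical values of the threshold

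Away from the boundary, the degree of a vertex divided by the largest weight is approximately $k_{\rm eff}=(2\pi)^{N/2}pnh^N$. This is the effective number of neighbors. In these terms
$$m^*\sim b_N\,k_{\rm eff}\log\frac n{k_{\rm eff}},\qquad b_N=\frac2{\zeta(N/2)-\zeta(N/2+1)}.$$

| $N$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $b_N$ | 1.57 | 4.52 | 9.31 | 102 | 4000 |

Table 1: The factor $b_N$, rounded to three significant digits.

The last three dimensions are those simulated by Radl et al. (2009). For large $N$ we have $b_N\sim2^{N/2+2}$. The table evaluates an asymptotic formula, and we make no claim about its accuracy for small samples.

## 5 Conclusion and future work

Under the assumptions of Theorem 3.2, the projected resistance distance is meaningless for every clustering method below $m^*$, even when all distances are preserved with polynomially small relative error. This conclusion cannot be extended to $(1+\varepsilon)m^*$ for any $\varepsilon>0$.

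Our estimator searches through exponentially many assignments, and we do not know whether an efficient one reaches the threshold. Non-uniform densities are also open. There the degrees reveal part of each position, which should change the constant. In dimension two the series defining $c_N$ diverges, so a different formula is needed. Finally, our proof uses the positive definiteness of the Gaussian kernel and the normality of the projection. It does not cover nearest neighbor graphs or projections with entries $\pm1$.

## References

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2, 1992.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 2018.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

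R. Bhattacharjee, A. Cloninger, Y. Freund, and A. Oslandsbotn. Effective resistance in metric spaces. arXiv:2306.15649, 2023.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. In *COLT*, 2024.

J. Hoskins, C. Musco, C. Musco, and C. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386, 2018.

N. L. D. Khoa and S. Chawla. Large scale spectral clustering using approximate commute time embedding. arXiv:1111.4541, 2011.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

C. Mao, A. Wein, and S. Zhang. Information-theoretic thresholds for planted dense cycles. arXiv:2402.00305, 2024.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80, 1958.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In *NeurIPS*, 2020.

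R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

A. Radl, U. von Luxburg, and M. Hein. The resistance distance is meaningless for large random geometric graphs. In *NIPS Workshop on Analyzing Networks and Learning with Graphs*, 2009.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. In *STOC*, 2008.

U. von Luxburg, A. Radl, and M. Hein. Getting lost in space: large sample analysis of the commute distance. In *NIPS*, 2010.

U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 15:1751–1798, 2014.

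Y. Wu, J. Xu, and S. Yu. Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 33, 2023.
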